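# Cubic Rates for Primal-Dual Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of turning an approximate minimizer of $f(A\alpha)+g(\alpha)$ into a point with a small duality gap. Dünner, Forte, Takáč and Jaggi (2016) showed that suboptimality $\delta$ implies a gap of order $\sqrt{H\delta}$, for a problem constant $H$, whichever algorithm produced the point. Following it with $T$ accelerated gradient steps divides this bound by about $T$.

We show that $\tilde O(T)$ gradient evaluations suffice for a gap of order $\min\{\sqrt{H\delta/T^3},\,H/T^3\}$, and that this is optimal up to logarithmic factors. The loss $f$ may be any convex function that is smooth in the Euclidean norm. The term $g$ may be any closed convex function whose support is bounded in the $L_1$ norm or another polyhedral norm. Earlier cubic rates on the $L_1$ ball depend on the spectral norm of $A$. Ours depend only on its largest column norm, and the method is never given $A$.

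## 1 Introduction

A duality gap lets the user of an optimization method verify an answer without knowing the optimal value. The gap can, however, be much larger than the error it bounds, so a solver may have to keep running long after it has found a good model. We ask how much extra work an accurate certificate requires.

We work in the framework of Dünner et al. (2016), who consider problems

$$\min_{\alpha\in\mathbb R^n}\ f(A\alpha)+g(\alpha)$$

with a data matrix $A\in\mathbb R^{d\times n}$, a $1/\beta$-smooth convex $f$, and a convex $g$. Suppose that the support of $g$ has radius $L$ and that $A$ has squared operator norm $\sigma$, and write $H=\sigma L^2/\beta$. Their algorithm-independent theorems rest on the fact that a point of suboptimality $\delta\le H$ has gap $O(\sqrt{H\delta})$.

Our main case is the one in which the support is measured in the $L_1$ norm, as is natural for the Lasso and the dual SVM. Then $\sigma$ is the largest squared column norm of $A$. The best rate we know of in terms of this constant is the accelerated rate $T^{-2}$. We improve it to $T^{-3}$.

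**Contributions.**

- We give a procedure that refines the iterate of any algorithm. After $\tilde O(T)$ gradient evaluations the gap is at most $\min\{10\sqrt{H\delta/T^3},\,14H/T^3\}$ (Theorem 3). The procedure need not know $\delta$.
- We prove a matching lower bound for every $\delta$, valid also for randomized methods (Theorem 5).
- For strongly convex $g$, we obtain linear convergence of the gap with the cube root of the condition number in place of its square root (Theorem 2).
- The cubic rates of Ouyang (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026) involve the squared spectral norm of $A$, which can be $n\sigma$. We replace it by $\sigma$ in the same oracle model. The main new tool is a rule for choosing points in nested convex sets that moves little in a metric revealed only after each choice (Lemma 7).

Our bounds count gradient evaluations. Between evaluations the method solves many auxiliary convex programs, and its constants are large, so we claim no improvement in running time. We also treat fewer pairs of norms than Dünner et al. Some restriction is necessary, as explained in Section 4.3.

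## 2 Related Work

**Certificates.** The analysis of Dünner et al. (2016) generalizes that of SDCA (Shalev-Shwartz and Zhang, 2013). Certificates can also be assembled from the history of a method (Nemirovski et al., 2010; Burns and Liang, 2026). For unconstrained problems, Grimmer and Wang (2026) show that a worst-case primal guarantee implies a computable gap at the same rate.

**Acceleration and regularization.** Acceleration in the $L_1$ geometry (Nesterov, 2005), combined with the regularization device of Nesterov (2012), gives the second row of Table 1. Related bounds for gradient norms are due to Kim and Fessler (2021), Lee et al. (2021), and Diakonikolas and Guzmán (2024). We use the same device with a faster inner solver.

**Cubic rates on the $L_1$ ball.** Guzmán (2015) asked for the optimal rate on the $L_1$ ball when the objective is smooth in the Euclidean norm of $\alpha$. Ouyang (2026) obtained $T^{-3}$ for quadratics. Martínez-Rubio et al. (2026), building on Martínez-Rubio and Guzmán (2026), and Loginov et al. (2026) obtained it for general convex functions, up to logarithms. They run level methods around slowly moving centers, such as the Steiner point used by Bubeck et al. (2020).

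For our problem these results give $H_2/T^3$, where $H_2=\|A\|_{2\to2}^2L^2/\beta$. If all columns have the same norm, then $H_2\ge(n/d)H$. For $n\ge dT$ the guarantee is therefore no better than ordinary acceleration. Our outer loop, restarts and sampling follow Lan (2015) and Loginov et al. (2026). The centers are different, because a Steiner point adapted to $A$ cannot be computed without knowing $A$.

| Method | From an arbitrary start | From suboptimality $\delta\le H$ |
|---|---|---|
| Dünner et al. (2016), with an accelerated solver | $H/T$ | $\sqrt{H\delta}$, with no extra steps |
| Acceleration with regularization | $H/T^2$ | $\sqrt{H\delta}/T$ |
| Martínez-Rubio et al. (2026); Loginov et al. (2026) | $H_2/T^3$ (suboptimality) | – |
| **Theorem 3, tight by Theorem 5** | $H/T^3$ | $\sqrt{H\delta}/T^{3/2}$ |

*Table 1. Bounds on the gap after $T$ gradient evaluations in the $L_1$ case, up to logarithmic factors. Here $H\le H_2\le nH$.*

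**Learning the matrix.** Liu et al. (2023) obtain cube-root complexities for regression problems with bounded Hessian trace. Karmarkar et al. (2026) solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, by learning the matrix in the local norms of the entropy. Such local norms also enter our proof of Lemma 7, and we recover their bound for $L_2$–$L_1$ games in Section 5.

Lemma 6 is an online matrix factorization statement. Nikolov et al. (2026) introduced that problem and solved it with polylogarithmic loss; see also Nikolov and Tang (2026). We give a direct proof of the version we need, combining the matrix square root of AdaGrad (Duchi et al., 2011) with multiplicative weights.

**Coordinate solvers.** Coordinate methods access individual columns of $A$. Their cost is measured differently, and our bounds do not supersede theirs.

## 3 Setup and Primal-Dual Structure

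The primal and dual problems are

$$\min_{\alpha\in\mathbb R^n}\ \mathcal D(\alpha):=f(A\alpha)+g(\alpha),\tag{A}$$

$$\min_{w\in\mathbb R^d}\ \mathcal P(w):=f^*(w)+g^*(-A^\top w).\tag{B}$$

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and $1/\beta$-smooth with respect to $\|\cdot\|_2$, and $g$ is closed, proper and convex. We write $F(\alpha)=f(A\alpha)$ and $\delta(\alpha)=\mathcal D(\alpha)-\mathcal D(\alpha^\star)$, where $\alpha^\star$ is any minimizer of (A).

**Norms.** Fix a norm $\|\cdot\|$ on $\mathbb R^n$ whose unit ball is a polytope with $m$ vertices. Let $S\in\mathbb R^{n\times m}$ have these vertices as columns. Then $S$ maps the probability simplex $\Sigma_m$ onto the unit ball. For the $L_1$ norm, $S=[I,-I]$ and $m=2n$. Let $\sigma>0$ satisfy

$$\|A\alpha\|_2^2\le\sigma\|\alpha\|^2\qquad\text{for all }\alpha .$$

In particular, $F$ is $\sigma/\beta$-smooth with respect to $\|\cdot\|$. Strong convexity of $g$ refers to this norm. We say that $g$ has *$L$-bounded support* if $\|\alpha\|\le L$ on $\operatorname{dom}g$. The notation $\tilde O$ hides logarithmic factors, including powers of $\log m$.

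**Duality gap.** With $w(\alpha)=\nabla f(A\alpha)$, the certificate of Dünner et al. is

$$G(\alpha):=\mathcal P(w(\alpha))+\mathcal D(\alpha)=\max_u\big\{\langle\nabla F(\alpha),\alpha-u\rangle+g(\alpha)-g(u)\big\}.\tag{1}$$

The maximum is attained when $g$ is strongly convex or has bounded support. Weak duality gives $G(\alpha)\ge\delta(\alpha)$.

**Queries.** A *query* at $\alpha$ returns $F(\alpha)$ and $\nabla F(\alpha)$, which is the information needed to evaluate (1) once. A method knows $g$, $S$ and the number $\sigma/\beta$. It has no other access to $f$ or $A$. Computations with known objects are exact and are not counted.

## 4 Primal-Dual Guarantees from Any Iterate

We start from the inequality behind Lemma 1 of Dünner et al. (2016). All proofs are in the appendix.

**Lemma 1.** *Let $g$ be $\mu$-strongly convex with $\mu\ge0$. Let $\alpha\in\operatorname{dom}g$, and let $u$ attain the maximum in (1). For all $s\in[0,1]$,*

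$$\mathcal D(\alpha+s(u-\alpha))\le\mathcal D(\alpha)-sG(\alpha)+\frac s2\Big(\frac{s\sigma}\beta-(1-s)\mu\Big)\|u-\alpha\|^2 .$$

*If $\mu>0$, then $G(\alpha)\le(1+\kappa)\,\delta(\alpha)$, where $\kappa=\sigma/(\beta\mu)$.*

For $L$-bounded support, optimizing over $s$ gives $G(\alpha)\le\sqrt{8H\delta(\alpha)}$ whenever $\delta(\alpha)\le2H$. This is the conversion underlying their Theorems 3, 4 and 6.

### 4.1 Strongly Convex $g$

**Theorem 2.** *Let $g$ be $\mu$-strongly convex with $\mu>0$, and let $\kappa=\sigma/(\beta\mu)$. Given $\alpha\in\operatorname{dom}g$ and $\theta\in(0,1]$, a deterministic procedure makes*

$$O\Big((1+\kappa)^{1/3}\,\log\big(m(1+\kappa)\big)\,\log\frac{2+\kappa}{\theta}\Big)$$

*queries and returns $\alpha^+$ with $\mathcal D(\alpha^+)\le\mathcal D(\alpha)$ and*

$$G(\alpha^+)\le\theta\,\frac\mu2\|\alpha-\alpha^\star\|^2\le\theta\,\delta(\alpha).$$

By comparison, Theorem 2 of Dünner et al., applied to an accelerated method, has $\sqrt\kappa$ in place of $\kappa^{1/3}$.

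### 4.2 General Convex $g$ with Bounded Support

The next theorem is our main result.

**Theorem 3.** *Let $g$ have $L$-bounded support. Given $\alpha\in\operatorname{dom}g$ and an integer $T\ge1$, a deterministic procedure makes $O(T\log^{7/3}(mT))$ queries and returns $\alpha^+$ with $\mathcal D(\alpha^+)\le\mathcal D(\alpha)$ and*

$$G(\alpha^+)\le\min\left\{10\sqrt{\frac{\sigma L^2\,\delta(\alpha)}{\beta T^3}},\ \ \frac{7\sigma L\,\|\alpha-\alpha^\star\|}{\beta T^3}\right\}.\tag{2}$$

*In particular, $G(\alpha^+)\le14H/T^3$. The procedure needs no estimate of $\delta(\alpha)$ or $\|\alpha-\alpha^\star\|$.*

Since the input is arbitrary, the procedure can be attached to any solver.

**Corollary 4.** *Let $g$ have $L$-bounded support. Suppose an algorithm produces iterates in $\operatorname{dom}g$ with $\mathbb E[\delta(\alpha^{(t)})]\le\delta_t$. Each of the following costs $O(T\log^{7/3}(mT))$ additional queries.*

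1. *Refining $\alpha^{(t)}$ gives expected gap at most $\epsilon$ whenever $\delta_t\le T^3\epsilon^2/(100H)$.*
2. *Refining one point of $\operatorname{dom}g$ gives a dual vector $\bar w=w(\alpha^+)$, with known value $\mathcal P(\bar w)$, such that for all $t$,*
$$\mathbb E[\mathcal P(\bar w)+\mathcal D(\alpha^{(t)})]\le\delta_t+14H/T^3 .$$

Theorems 3 and 4 of Dünner et al. require $\delta_t$ of order $\epsilon^2/H$. Part 1 relaxes this requirement by a factor of order $T^3$. Part 2 certifies the unmodified iterates and loses no square root.

### 4.3 Optimality

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $T\ge1$ be an integer, $\sigma,\beta,L,\delta>0$ and $0<r\le L$. Let $n=d=384T$ and $A=\sqrt\sigma I$, and let $g$ be the indicator of the $L_1$ ball of radius $L$.*

*For every randomized method making at most $T$ queries, there is a convex $1/\beta$-smooth $f$ with $\delta(0)\le\delta$ and $\|\alpha^\star\|_1\le r$ such that, with probability at least $1/2$, the output $\hat\alpha$ satisfies*

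$$G(\hat\alpha)\ge c_0\min\left\{\sqrt{\frac{\sigma L^2\delta}{\beta T^3}},\ \frac{\sigma Lr}{\beta T^3}\right\}.$$

Thus both terms of (2) are optimal, up to the logarithmic factor in the number of queries.

**Remark.** Theorem 3 cannot hold for arbitrary pairs of norms. Take $A=I$ in high dimension. If smoothness and support are both measured in the Euclidean norm, or both in the $L_1$ norm, then deterministic methods cannot beat $T^{-2}$ by more than logarithmic factors, even in suboptimality (Guzmán and Nemirovski, 2015). So the $L_1$-smoothness of $F$ alone does not explain the cubic rate. We use the fact that $F$ factors through one fixed Euclidean space.

## 5 Norm-Regularized Problems and Other Applications

In this section $\|A_{:i}\|_2\le R$ for all $i$. Unless stated otherwise we use the $L_1$ norm, with $\sigma=R^2$.

**$L_1$-regularized problems.** Let $f\ge0$ and $g=\lambda\|\cdot\|_1$. The Lipschitzing trick of Dünner et al. restricts $g$ to the ball of radius $B=f(0)/\lambda$. This preserves all minimizers and gives the gap

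$$\bar G(\alpha)=\langle w,A\alpha\rangle+\lambda\|\alpha\|_1+B\big[\|A^\top w\|_\infty-\lambda\big]_+,\qquad w=w(\alpha).$$

Started at zero, Theorem 3 yields

$$\bar G(\alpha^+)\le\frac{7R^2B\,\|\alpha^\star\|_1}{\beta T^3}.$$

This covers the Lasso and sparse logistic regression, with no assumption on correlations between features.

**Group Lasso.** Given positive bounds $R_i\ge\|A_{:i}\|_2$, take $\|\alpha\|=\sum_iR_i|\alpha_i|$, so that $\sigma=1$ and $m=2n$. Suppose $g$ is supported on $\{\sum_k\|\alpha_{\mathcal G_k}\|_2\le B\}$ for a partition $\{\mathcal G_k\}$. By Cauchy–Schwarz, Theorem 3 applies with $L^2=B^2\max_k\sum_{i\in\mathcal G_k}R_i^2$.

**SVM.** Let the columns of $A$ be the examples multiplied by their labels. Take $f(v)=\|v\|_2^2/(2\lambda)$, and $g(\alpha)=-\sum_i\alpha_i$ on $[0,1/n]^n$. Then (B) is the hinge-loss SVM, $L=1$ and $\beta=\lambda$. A gap of $\epsilon$ costs $\tilde O(1+(R^2/\lambda\epsilon)^{1/3})$ queries.

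**Smooth losses with $L_2$ regularization.** Keep this $f$, and take $g(\alpha)=\frac1n\sum_i\phi_i^*(-n\alpha_i)$ for convex $1/\gamma$-smooth losses $\phi_i$. Then $g$ is $\gamma$-strongly convex in the $L_1$ norm. Theorem 2 applies with $\kappa=R^2/(\lambda\gamma)$.

**Matrix games.** Let $R=1$ and $\epsilon\le1$. Let $g$ be the indicator of $\Sigma_n$, and let $f(v)=\max_{\|w\|_2\le1}\{\langle w,v\rangle-\frac\epsilon2\|w\|_2^2\}$. Then $\beta=\epsilon$ and $\langle w(\alpha),A\alpha\rangle\ge\|A\alpha\|_2-\epsilon/2$. Hence

$$\|A\alpha\|_2-\min_{x\in\Sigma_n}\langle w(\alpha),Ax\rangle\le G(\alpha)+\epsilon/2 .$$

Theorem 3 therefore solves the $L_2$–$L_1$ game to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ products. This is Theorem 1.2 of Karmarkar et al. (2026).

## 6 A Level Method with a Learned Metric

The error of an accelerated level method depends on how far its centers move in the seminorm $\|A\cdot\|_2$. We do not know this seminorm. We learn a substitute from gradient differences, and choose centers that stay stable while the substitute changes. For $C\succeq0$, write $\|x\|_C=\sqrt{x^\top Cx}$.

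### 6.1 Metrics and Centers

**Lemma 6.** *There is a deterministic rule that reads $b_1,b_2,\ldots\in\mathbb R^m$ and outputs a matrix $C_t$ after reading $b_t$, with the following guarantee. Suppose $b_t=M^\top v_t$ for all $t$, where $\|v_t\|_2\le1$ and $M$ is a fixed matrix whose columns have Euclidean norm at most one. Then*

$$0\preceq C_1\preceq C_2\preceq\cdots,\qquad (C_t)_{ii}\le1,\qquad b_tb_t^\top\preceq(60\ln m)\,C_t .$$

*The rule is given neither $M$ nor the $v_t$.*

Fix a horizon $N\ge3$. Put $\tau=\sqrt{\ln(mN)}$ and $\operatorname{Ent}(x)=-\sum_ix_i\ln x_i$. For a nonempty compact convex $K\subseteq\Sigma_m$ and $C\succeq0$, define the center

$$z(K,C)=\mathbb E_{\xi\sim\mathcal N(0,C)}\Big[\arg\max_{x\in K}\big\{\langle\tau\xi-2\tau^2\operatorname{diag}C,\,x\rangle+\operatorname{Ent}(x)\big\}\Big]\in K.\tag{3}$$

As for the Steiner point, the Gaussian term controls movement in directions already present in $C$. The entropy and the diagonal penalty control movement in directions that are about to be added.

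**Lemma 7.** *Let $K_0\supseteq\dots\supseteq K_N$ be nonempty compact convex subsets of $\Sigma_m$. Let $0=C_0\preceq\dots\preceq C_N$ have diagonal entries at most one. Put $z_0=z(K_0,0)$ and $z_t=z(K_t,C_{t-1})$. Then*

$$\sum_{t=1}^N\|z_t-z_{t-1}\|_{C_t}\le41\ln(mN).$$

The center $z_t$ uses only $C_{t-1}$, while its movement is measured in $C_t$. So $C_t$ may be chosen after seeing $z_t$.

### 6.2 The Algorithm

**Algorithm 1.** *Input:* $c\in\operatorname{dom}g$, a radius $r>0$, a target $\Delta>0$, and a horizon $N\ge3$.

Set $a(x)=c+rSx$, $\ell=\mathcal D(c)-\Delta/2$ and $s=3/N$. Initialize $\alpha_0=c$, $K_0=\Sigma_m$, $C_0=0$ and $z_0=z(K_0,0)$, and start the rule of Lemma 6. For $t=1,\dots,N$:

1. Query $y_t=(1-s)\alpha_{t-1}+s\,a(z_{t-1})$. Let $l_t(\alpha)=F(y_t)+\langle\nabla F(y_t),\alpha-y_t\rangle$.
2. Set $K_t=\{x\in K_{t-1}:l_t(a(x))+g(a(x))\le\ell\}$. If $K_t$ is empty, return $\alpha_{t-1}$.
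3. Set $z_t=z(K_t,C_{t-1})$ and query $y_t'=(1-s)\alpha_{t-1}+s\,a(z_t)$.
4. Let $\alpha_t$ be whichever of $\alpha_{t-1}$ and $y_t'$ has the smaller value of $\mathcal D$.
5. Compute
$$\pi_t=\langle\nabla F(y_t')-\nabla F(y_t),\,y_t'-y_t\rangle,\qquad b_t=\sqrt{\frac{\beta}{\sigma\pi_t}}\;S^\top\big(\nabla F(y_t')-\nabla F(y_t)\big),$$
with $b_t=0$ if $\pi_t=0$. Pass $b_t$ to the rule of Lemma 6 to obtain $C_t$.

If the loop finishes, return $\alpha_N$.

**Lemma 8.** *Let $V_N=330\ln^{3/2}(mN)$, and suppose that $N^3\ge96V_N^2\,\sigma r^2/(\beta\Delta)$. Algorithm 1 makes at most $2N+1$ queries and returns a point $\alpha$ with $\mathcal D(\alpha)\le\mathcal D(c)$. Moreover, at least one of the following holds:*

*(a) some $K_t$ is empty, and $\mathcal D>\mathcal D(c)-\Delta/2$ on the ball of radius $r$ around $c$;*

*(b) $\mathcal D(\alpha)\le\mathcal D(c)-\Delta/4$.*

Theorem 2 follows by restarting Algorithm 1 on shrinking balls. Theorem 3 follows by applying Theorem 2 to a regularized problem. The Gaussian integrals can be avoided by sampling.

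**Proposition 9.** *For $t\ge1$, replace $z_t$ by the average of $N^2$ independent samples of the maximizer in (3). Repeat each call of Algorithm 1 until it finds an empty set or achieves (b). Then Theorems 2 and 3 keep their accuracy guarantees, and their query bounds hold in expectation.*

Each sample is one convex program built from $g$ and the stored gradients.

## 7 Conclusions

For Euclidean-smooth losses and $L_1$-bounded support, we have determined the number of gradient evaluations needed to convert suboptimality into a duality gap, up to logarithmic factors. In high dimension, going from suboptimality $\delta$ to gap $\epsilon$ takes about $(H\min\{\delta,\epsilon\}/\epsilon^2)^{1/3}$ queries. It remains open which logarithmic factors are necessary, and whether the same rate is possible with iterations as cheap as a proximal gradient step.

# Appendix

## A Standard Facts

**(F1)** A convex $1/\beta$-smooth $f$ on Euclidean space satisfies (Nesterov, 2004, Theorem 2.1.5)
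$$\beta\|\nabla f(v)-\nabla f(v')\|_2^2\le\langle\nabla f(v)-\nabla f(v'),v-v'\rangle .$$

**(F2)** For $q\ge2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$. The conjugate of a convex $K$-smooth function is $1/K$-strongly convex with respect to the dual norm (Kakade et al., 2009).

**(F3)** On the simplex, $\mathrm{KL}(y\|x)=\sum_iy_i\ln(y_i/x_i)$ is jointly convex. With square roots taken entrywise, and for any vector $\eta$,
$$\mathrm{KL}(y\|x)\ge\|\sqrt y-\sqrt x\|_2^2,\qquad\langle\eta,y\rangle-\mathrm{KL}(y\|x)\le\ln\sum_ix_ie^{\eta_i}.$$
If $x$ maximizes $\langle\zeta,\cdot\rangle+\operatorname{Ent}$ over a compact convex $K\subseteq\Sigma_m$, with value $\Phi$, then
$$\langle\zeta,y\rangle+\operatorname{Ent}(y)\le\Phi-\mathrm{KL}(y\|x)\qquad\text{for all }y\in K.$$
This last statement is the Pythagorean inequality of Csiszár (1975).

**(F4)** For a standard Gaussian vector $\Gamma$ and a Lipschitz $C^1$ function $\psi$, integration by parts gives $\mathbb E\nabla\psi(\Gamma)=\mathbb E[\Gamma\psi(\Gamma)]$. The Poincaré inequality gives $\operatorname{Var}\psi(\Gamma)\le\mathbb E\|\nabla\psi(\Gamma)\|_2^2$ (Boucheron et al., 2013).

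**(F5)** On positive definite matrices, the square root preserves $\preceq$ and inversion reverses it. The function $\operatorname{tr}Y^{1/2}$ is concave, with gradient $\frac12Y^{-1/2}$. The trace norm of a product of two matrices is at most the product of their Frobenius norms (Bhatia, 1997).

## B Proof of Lemma 1

Smoothness and strong convexity give

$$F(\alpha+s(u-\alpha))\le F(\alpha)+s\langle\nabla F(\alpha),u-\alpha\rangle+\frac{s^2\sigma}{2\beta}\|u-\alpha\|^2,$$

$$g(\alpha+s(u-\alpha))\le(1-s)g(\alpha)+sg(u)-\frac\mu2s(1-s)\|u-\alpha\|^2 .$$

Add these inequalities and use (1). For the second claim take $s=1/(1+\kappa)$, which makes the quadratic term vanish. ∎

## C Proof of Theorem 2

**Initialization.** Let $u$ minimize $\langle\nabla F(\alpha),\cdot\rangle+g$. The point $\alpha^\star$ minimizes $\langle\nabla F(\alpha^\star),\cdot\rangle+g$. Strong convexity therefore gives

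$$\mu\|u-\alpha^\star\|^2\le\langle\nabla F(\alpha^\star)-\nabla F(\alpha),u-\alpha^\star\rangle .$$

Hence $\|u-\alpha^\star\|\le\kappa\|\alpha-\alpha^\star\|$, and $\|u-\alpha\|\le(1+\kappa)\|\alpha-\alpha^\star\|$. For every $x$ we also have

$$\langle\nabla F(\alpha),u-x\rangle+g(u)-g(x)\le-\frac\mu2\|u-x\|^2 .$$

Substituting this in (1) at the point $u$ gives

$$\Delta_0:=G(u)\le\frac{\|\nabla F(u)-\nabla F(\alpha)\|_*^2}{2\mu}\le(1+\kappa)^4\,\frac\mu2\|\alpha-\alpha^\star\|^2.\tag{4}$$

Let $c_0$ be whichever of $\alpha$ and $u$ has the smaller objective. Then $\delta(c_0)\le\Delta_0$, and both $c_0$ and $\Delta_0$ are known after two queries. If $\Delta_0=0$, return $c_0$, whose gap is zero by Lemma 1.

**Restarts.** Let $N$ be the least integer $N\ge3$ with $N^3\ge192\kappa V_N^2$. Then $N=O((1+\kappa)^{1/3}\log(m(1+\kappa)))$. Put $\Delta_j=(3/4)^j\Delta_0$ and $r_j=\sqrt{2\Delta_j/\mu}$. Let $c_{j+1}$ be the output of Algorithm 1 on $(c_j,r_j,\Delta_j,N)$. The hypothesis of Lemma 8 holds in each call.

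We claim that $\delta(c_j)\le\Delta_j$ for all $j$. If this holds for $j$, then $\|c_j-\alpha^\star\|\le r_j$ by strong convexity. In case (a) of Lemma 8 it follows that $\delta(c_{j+1})\le\delta(c_j)<\Delta_j/2$. In case (b), $\delta(c_{j+1})\le3\Delta_j/4$. This proves the claim.

Return $\alpha^+=c_k$ for $k=\lceil\log_{4/3}((1+\kappa)^5/\theta)\rceil$. Lemma 1 and (4) give

$$G(\alpha^+)\le(1+\kappa)\Delta_k\le\theta\,\frac\mu2\|\alpha-\alpha^\star\|^2\le\theta\,\delta(\alpha).$$

The objective never increases, and the number of queries is $O(kN)$. ∎

## D Proofs of Theorem 3 and Corollary 4

**The regularizer.** Put $q=2+\ln m$, and let $|\cdot|$ be the norm dual to $y\mapsto\|S^\top y\|_q$. Since $\|y\|_*=\|S^\top y\|_\infty$ and $m^{1/q}\le e$,

$$\|x\|/e\le|x|\le\|x\| .$$

By (F2), the function $\frac12\|S^\top y\|_q^2$ is $(q-1)$-smooth with respect to the norm $\|S^\top\cdot\|_q$. Its conjugate $\frac12|\cdot|^2$ is thus $1/(q-1)$-strongly convex with respect to $|\cdot|$. Define

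$$\nu=\frac\sigma{\beta T^3},\qquad\tilde g(x)=g(x)+\frac\nu2|x-\alpha|^2,\qquad\tilde{\mathcal D}=F+\tilde g .$$

Then $\tilde g$ is $\mu$-strongly convex with respect to $\|\cdot\|$, where $\mu=\nu/(e^2(1+\ln m))$. The corresponding condition number is $\kappa=e^2(1+\ln m)T^3$.

**The procedure.** Apply Theorem 2 to $\tilde{\mathcal D}$, starting at $\alpha$, with $\theta=1/(e^2T^3)$. This takes $O(T\log^{7/3}(mT))$ queries. The output satisfies

$$\mathcal D(\alpha^+)\le\tilde{\mathcal D}(\alpha^+)\le\tilde{\mathcal D}(\alpha)=\mathcal D(\alpha).$$

Let $\tilde\alpha$ minimize $\tilde{\mathcal D}$, and put $\rho=|\tilde\alpha-\alpha|\le2L$. Theorem 2 and weak duality give

$$\tilde{\mathcal D}(\alpha^+)-\tilde{\mathcal D}(\tilde\alpha)\le\frac{\mu\rho^2}{2T^3}.\tag{5}$$

By strong convexity, $\|\alpha^+-\tilde\alpha\|\le\rho$. Hence $|\alpha^+-\alpha|\le2\rho$.

**The gap of the original problem.** Let $u$ attain the maximum defining $G(\alpha^+)$. For $s\in(0,1]$ put $x_s=\alpha^++s(u-\alpha^+)$. Since $\|u-\alpha^+\|\le2L$,

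$$|x_s-\alpha|^2-|\alpha^+-\alpha|^2\le8sL\rho+4s^2L^2 .$$

Apply Lemma 1 to $\mathcal D$ with strong convexity parameter zero. Using $\nu\le\sigma/\beta=\nu T^3$, we obtain

$$\tilde{\mathcal D}(x_s)-\tilde{\mathcal D}(\alpha^+)\le-sG(\alpha^+)+4s\nu L\rho+4s^2\nu T^3L^2 .$$

By (5) and $\mu\le\nu$, the left side is at least $-\nu\rho^2/(2T^3)$. Thus

$$G(\alpha^+)\le\frac{\nu\rho^2}{2sT^3}+4\nu L\rho+4s\nu T^3L^2 .$$

Take $s=\rho/(2LT^3)$, or let $s\to0$ if $\rho=0$. This gives $G(\alpha^+)\le7\nu L\rho$.

It remains to bound $\rho$. We have $\tilde{\mathcal D}(\tilde\alpha)\ge\mathcal D(\alpha^\star)+\nu\rho^2/2$. Comparing with $\tilde{\mathcal D}(\alpha)$ gives $\rho\le\sqrt{2\delta(\alpha)/\nu}$. Comparing with $\tilde{\mathcal D}(\alpha^\star)$ gives $\rho\le\|\alpha-\alpha^\star\|$. Since $7\sqrt2<10$, the bound (2) follows. ∎

**Proof of Corollary 4.** Part 1 follows from (2) and Jensen's inequality. For part 2, the value $\mathcal P(\bar w)=G(\alpha^+)-\mathcal D(\alpha^+)$ is available from one query. For every $\alpha\in\operatorname{dom}g$,

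$$\mathcal P(\bar w)+\mathcal D(\alpha)\le G(\alpha^+)+\delta(\alpha)\le14H/T^3+\delta(\alpha).\qquad∎$$

## E Proof of Theorem 5

We use a smoothed maximum, as in Guzmán and Nemirovski (2015), and a guessing argument in the spirit of Braun et al. (2017). Loginov et al. (2026) prove a related randomized bound for suboptimality.

By rescaling, assume $\sigma=\beta=L=1$. Put

$$\eta=\frac{\min\{r,\sqrt{\delta T^3}\}}{2n^2}.$$

Draw $p$ uniformly from $\{\eta,2\eta,\dots,n\eta\}^n$, and let

$$f(\alpha)=\max_{\|y\|_1\le\eta/2}\Big\{\langle y,\alpha-p\rangle-\tfrac12\|y\|_2^2\Big\}.$$

This function is convex and $1$-smooth, and its unique minimizer is $p$, with $f(p)=0$. We have $\|p\|_1\le n^2\eta\le r/2\le1/2$ and $f(0)\le n\eta^2/2\le\delta$. The gradient $y=\nabla f(\alpha)$ is the Euclidean projection of $\alpha-p$ onto the $L_1$ ball of radius $\eta/2$.

**A small gap locates $p$.** Infeasible points have infinite gap. For feasible $\alpha$, convexity gives $\langle y,\alpha-p\rangle\ge0$, so

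$$G(\alpha)=\|y\|_\infty+\langle y,\alpha\rangle\ge\|y\|_\infty+\langle y,p\rangle\ge\tfrac12\|y\|_\infty .$$

If $\|\alpha-p\|_1\ge\eta/2$, then $\|y\|_1=\eta/2$, and so $G(\alpha)\ge\eta/(4n)$. This is the claimed bound with $c_0=1/(8\cdot384^3)$. By averaging over $p$, it now suffices to show that $\Pr[\|\hat\alpha-p\|_1<\eta/2]\le1/2$.

**Simulating a query.** Let $\rho=\|\alpha-p\|_\infty$. The projection $y$ is a soft thresholding of $\alpha-p$, and its entries are at most $\eta/2$ in absolute value. It is therefore supported on

$$J=\{i:|\alpha_i-p_i|\ge\rho-\eta/2\}.$$

Restricting the maximum defining $f$ to vectors supported on $J$ shows that $J$ and $(p_i)_{i\in J}$ determine the answer to the query.

A *test* asks whether $p_i=v$ for a grid value $v$. Call coordinate $i$ *found* once a test on it succeeds. We never repeat a test or test a found coordinate. Given earlier tests, a coordinate not yet found is uniform on its untested values. So each test succeeds with conditional probability at least $1/n$.

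To answer a query, scan the pairs $(i,v)$ in decreasing order of $|\alpha_i-v|$, testing each pair that these rules allow. The answers for the other pairs are already known. The first pair with $p_i=v$ reveals $\rho$, and reaching it takes at most $n$ tests in expectation. Continue the scan while $|\alpha_i-v|\ge\rho-\eta/2$. The grid spacing is $\eta$, so this involves at most $2n$ further pairs. Afterwards $J$ is known and all its coordinates are found.

**Counting tests.** Simulate the method's queries, and one more query at $\hat\alpha$. The total number $Z$ of tests satisfies $\mathbb EZ\le3n(T+1)\le n^2/64$. Hence $Z\le n^2/16$ with probability at least $3/4$.

Now continue testing until every coordinate is found. Let $N_i$ be the total number of tests made on coordinate $i$. The $j$-th test on a coordinate succeeds with conditional probability $1/(n-j+1)$, so $N_i$ is uniform on $\{1,\dots,n\}$. By Markov's inequality, with probability at least $3/4$ fewer than $n/2$ coordinates have $N_i\le n/8$. In that case $\sum_iN_i>n^2/16$.

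Thus $Z<\sum_iN_i$ with probability at least $1/2$. On the other hand, if $\|\hat\alpha-p\|_1<\eta/2$, then the last query has $J=\{1,\dots,n\}$, and $Z=\sum_iN_i$. ∎

## F Proof of Lemma 6

For positive definite $W$ and $U$, let $X(W,U)$ be the unique positive definite solution of $XWX=U$. Explicitly,

$$X(W,U)=W^{-1/2}(W^{1/2}UW^{1/2})^{1/2}W^{-1/2}=U^{1/2}(U^{1/2}WU^{1/2})^{-1/2}U^{1/2}.$$

Define

$$\varphi(W,U)=\operatorname{tr}\big(WX(W,U)\big)=\operatorname{tr}(W^{1/2}UW^{1/2})^{1/2}=\operatorname{tr}(U^{1/2}WU^{1/2})^{1/2}.$$

By (F5), $X$ is increasing in $U$ and decreasing in $W$, and $\varphi$ is increasing in $W$. Concavity gives

$$\varphi(W,U')-\varphi(W,U)\ge\tfrac12\operatorname{tr}\big(X(W,U')^{-1}(U'-U)\big).\tag{6}$$

**The rule.** Put $\lambda=1/(4m^2)$. Start with $W=I/m$, $U=m\lambda I$ and $E=X(W,U)=I/2$. On reading $b=b_t$, repeat the following update while $b^\top E^{-1}b>12$:

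$$U'=U+\lambda bb^\top,\qquad Q=X(W,U')-X(W,U),$$

$$E'=E+Q,\qquad W'_{ii}=(1+Q_{ii})W_{ii}.$$

The matrix $W$ stays diagonal. When the loop ends, output $C_t=E/(5\ln m)$.

Each $Q$ is positive semidefinite, so $E$ and $W$ only increase. The invariant $E\succeq X(W,U)$ is preserved, because $E'\succeq X(W,U')\succeq X(W',U')$. When the loop ends, $bb^\top\preceq12E=(60\ln m)C_t$. It remains to prove termination and the bound on the diagonal.

**Termination.** Let $\omega=\operatorname{tr}W$. An update increases $\omega$ by

$$\operatorname{tr}(WQ)=\varphi(W,U')-\varphi(W,U)\le\varphi(W',U')-\varphi(W,U).$$

Initially $\omega=1$ and $\varphi=1/2$. So at all times

$$\omega\le\varphi(W,U)+\tfrac12.\tag{7}$$

Since $\|b\|_\infty\le1$, we have $\lambda bb^\top\preceq m\lambda I\preceq U$. Hence $X(W,U')\preceq\sqrt2X(W,U)\preceq\sqrt2E$. By (6), each update increases $\omega$ by at least $12\lambda/(2\sqrt2)>4\lambda$. After $k$ updates in total, therefore, $4\lambda k\le\omega-1$.

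At that time $U=YY^\top$ with $Y=[\sqrt{m\lambda}\,I,\ \sqrt\lambda\,M^\top V]$, where $V$ has $k$ columns of norm at most one. The number $\varphi(W,U)$ is the trace norm of $W^{1/2}Y$. Since $\|W^{1/2}M^\top\|_F^2\le\omega$, fact (F5) gives

$$\varphi(W,U)\le\sqrt{m\lambda}\sqrt{m\omega}+\sqrt{\lambda k\omega}\le\tfrac12\sqrt\omega+\tfrac12\omega .$$

With (7), this yields $\omega\le1+\sqrt\omega$, so $\omega<3$. There are thus at most $2m^2$ updates in total.

**The diagonal.** In one update, put $Z=W^{1/2}UW^{1/2}$ and $y=W^{1/2}b$. Then $\|y\|_2^2\le\omega<3$, and

$$W^{1/2}QW^{1/2}=(Z+\lambda yy^\top)^{1/2}-Z^{1/2}\preceq(Z+3\lambda I)^{1/2}-Z^{1/2}\preceq\sqrt{3\lambda}\,I .$$

As $W_{ii}\ge1/m$, we get $0\le Q_{ii}\le1$, and hence $2^{Q_{ii}}\le1+Q_{ii}$. Multiplying over all updates gives $2^{E_{ii}-1/2}\le mW_{ii}\le3m$. Since $m\ge2$, it follows that $E_{ii}\le\frac12+\log_2(3m)\le5\ln m$. ∎

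## G Proof of Lemma 7

The sequences $K_t$ and $C_t$ are fixed throughout this proof. Set $C_{-1}=0$, $K_{N+1}=K_N$ and $z_{N+1}=z(K_N,C_N)$. For $0\le j\le N$, let

$$B_j=(C_j-C_{j-1})^{1/2},\qquad q_j=\operatorname{diag}(C_j-C_{j-1})\in[0,1]^m .$$

Let $\gamma_0,\dots,\gamma_N$ be independent standard Gaussian vectors in $\mathbb R^m$. For $0\le t\le N+1$, define

$$\zeta_t=\sum_{j<t}(\tau B_j\gamma_j-2\tau^2q_j),\qquad\Phi_t=\max_{x\in K_t}\{\langle\zeta_t,x\rangle+\operatorname{Ent}(x)\},$$

and let $x_t$ be the unique maximizer. Since $\sum_{j<t}B_j\gamma_j\sim\mathcal N(0,C_{t-1})$, we have $z_t=\mathbb Ex_t$. Note that $\tau\ge1$.

**Step 1: the potential decreases.** Fix $1\le t\le N+1$, and put $\eta=\tau B_{t-1}\gamma_{t-1}-\tau^2q_{t-1}$. Since $x_t\in K_{t-1}$, fact (F3) gives

$$\begin{aligned}\Phi_t&\le\Phi_{t-1}-\mathrm{KL}(x_t\|x_{t-1})+\langle\eta,x_t\rangle-\tau^2\langle q_{t-1},x_t\rangle\\&\le\Phi_{t-1}-\tfrac12\mathrm{KL}(x_t\|x_{t-1})-\tau^2\langle q_{t-1},x_t\rangle+\tfrac12\ln\sum_ix_{t-1,i}\,e^{2\eta_i}.\end{aligned}$$

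Let $\mathbb E'$ denote expectation over $\gamma_{t-1}$ alone. Neither $x_{t-1}$ nor $\Phi_{t-1}$ depends on $\gamma_{t-1}$, and $\mathbb E'e^{2\eta_i}=1$. By Jensen's inequality, the last term has nonpositive expectation under $\mathbb E'$. Therefore

$$\psi_t:=\Phi_{t-1}-\mathbb E'\Phi_t\ \ge\ \mathbb E'\Big[\tfrac12\mathrm{KL}(x_t\|x_{t-1})+\tau^2\langle q_{t-1},x_t\rangle\Big]\ \ge\ 0 .$$

Write

$$\varepsilon_t=\mathbb E\psi_t,\qquad h_t=\|\sqrt{z_t}-\sqrt{z_{t-1}}\|_2,\qquad\chi_t=\sqrt{\langle q_{t-1},z_t\rangle}.$$

Joint convexity of KL and its lower bound in (F3) give

$$\varepsilon_t\ge\tfrac12h_t^2+\chi_t^2.\tag{8}$$

We have $\Phi_0\le\ln m$. Evaluating at a fixed point of $K_N$ shows that $\mathbb E\Phi_{N+1}\ge-2\tau^2$. Hence

$$\sum_{t=1}^{N+1}\varepsilon_t=\Phi_0-\mathbb E\Phi_{N+1}\le3\tau^2.\tag{9}$$

**Step 2: movement in the old metric.** We show that for $1\le t\le N$,

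$$\|z_t-z_{t-1}\|_{C_{t-2}}\le3\varepsilon_t+2/N.\tag{10}$$

This is trivial for $t=1$. For $t\ge2$, regard $\psi_t$ as a function of $\Gamma=(\gamma_0,\dots,\gamma_{t-2})$. The maximizers are unique, so by Danskin's theorem $\psi_t$ is $C^1$, with

$$\nabla_{\gamma_j}\psi_t=\tau B_j(x_{t-1}-\mathbb E'x_t).$$

The bound on the diagonal implies $\|x\|_{C_{t-2}}\le\|x\|_1$. It follows that

$$\|\nabla\psi_t\|_2\le2\tau,\qquad\|\mathbb E\nabla\psi_t\|_2=\tau\|z_t-z_{t-1}\|_{C_{t-2}} .$$

Assume $\mathbb E\nabla\psi_t\ne0$, and let $\xi\sim\mathcal N(0,1)$ be the component of $\Gamma$ in this direction. Put $Y=(\xi-2\tau)_+$. Then $\mathbb EY\le1$ and $\mathbb EY^2\le e^{-2\tau^2}\le N^{-2}$. Using $\psi_t\ge0$, Cauchy–Schwarz and (F4),

$$\begin{aligned}\|\mathbb E\nabla\psi_t\|_2=\mathbb E[\xi\psi_t]&\le2\tau\varepsilon_t+\mathbb E[Y\psi_t]\\&\le(2\tau+1)\varepsilon_t+\sqrt{\mathbb EY^2\cdot\operatorname{Var}\psi_t}\ \le\ 3\tau\varepsilon_t+\frac{2\tau}N .\end{aligned}$$

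This proves (10). By (9), the sum of (10) over $t\le N$ is at most $9\tau^2+2\le11\tau^2$.

**Step 3: movement in the two newest increments.** For $x\in\Sigma_m$, put $p_j(x)=\sqrt{\langle q_j,x\rangle}$. Column $i$ of $B_j$ has norm $\sqrt{q_{j,i}}$. For $x,y\in\Sigma_m$, Cauchy–Schwarz gives

$$\|B_j(y-x)\|_2\le\sum_i\sqrt{q_{j,i}}\,|y_i-x_i|\le\|\sqrt y-\sqrt x\|_2\,\big(p_j(x)+p_j(y)\big).$$

Also $|p_j(x)-p_j(y)|\le\|\sqrt y-\sqrt x\|_2$, because $q_{j,i}\le1$. Since $p_{t-1}(z_t)=\chi_t$ and $p_t(z_{t+1})=\chi_{t+1}$, we obtain

$$\|B_{t-1}(z_t-z_{t-1})\|_2\le h_t(2\chi_t+h_t)\le\tfrac32h_t^2+2\chi_t^2,$$

$$\|B_t(z_t-z_{t-1})\|_2\le h_t(2\chi_{t+1}+2h_{t+1}+h_t)\le\tfrac52h_t^2+h_{t+1}^2+2\chi_{t+1}^2 .$$

By (8) and (9), the sum of both left sides over $t\le N$ is at most

$$\sum_{t=1}^{N+1}(5h_t^2+4\chi_t^2)\le30\tau^2 .$$

Finally, $\|x\|_{C_t}\le\|x\|_{C_{t-2}}+\|B_{t-1}x\|_2+\|B_tx\|_2$. Adding the bounds from Steps 2 and 3 gives $41\tau^2$. ∎

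## H Proofs of Lemma 8 and Proposition 9

**Proof of Lemma 8.** The query count and the monotonicity of $\mathcal D(\alpha_t)$ are immediate. Each $K_t$ is compact and convex. Since $l_t\le F$, it contains every $x\in\Sigma_m$ with $\mathcal D(a(x))\le\ell$. The map $a$ sends $\Sigma_m$ onto the ball of radius $r$ around $c$, so an empty $K_t$ implies (a). Suppose from now on that no $K_t$ is empty.

Let $M=AS/\sqrt\sigma$, whose columns have norm at most one. If $\pi_t>0$, then $b_t=M^\top v_t$ with

$$v_t=\sqrt{\beta/\pi_t}\,\big(\nabla f(Ay_t')-\nabla f(Ay_t)\big),$$

and $\|v_t\|_2\le1$ by (F1). If $\pi_t=0$, take $v_t=0$. So Lemma 6 applies.

Put $d_t=\langle b_t,z_t-z_{t-1}\rangle$. From $y_t'-y_t=srS(z_t-z_{t-1})$ we get

$$d_t\ge0,\qquad\pi_t=\frac{\sigma s^2r^2}\beta\,d_t^2 .$$

Lemmas 6 and 7 give

$$\sum_{t=1}^Nd_t\le\sqrt{60\ln m}\,\sum_{t=1}^N\|z_t-z_{t-1}\|_{C_t}\le318\ln^{3/2}(mN)\le V_N-4.\tag{11}$$

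The rest of the proof uses only $\sum_td_t\le V_N$ and $z_t\in K_t$. Call $t$ *good* if $d_t\le2V_N/N$. At least $N/2$ indices are good. For each of them,

$$\pi_t\le s\cdot\frac{12\sigma r^2V_N^2}{\beta N^3}\le\frac{s\Delta}8 .$$

Convexity of $F$ gives $F(y_t')\le l_t(y_t')+\pi_t$. Since $l_t+g$ is convex and $z_t\in K_t$,

$$\mathcal D(\alpha_t)\le\mathcal D(y_t')\le(1-s)\mathcal D(\alpha_{t-1})+s\ell+\pi_t .$$

Thus $e_t=[\mathcal D(\alpha_t)-\ell-\Delta/8]_+$ never increases, and $e_t\le(1-s)e_{t-1}$ at each good index. As $e_0=3\Delta/8$, we obtain $e_N\le\frac38\exp(-3/2)\Delta\le\Delta/8$. Hence $\mathcal D(\alpha_N)\le\ell+\Delta/4=\mathcal D(c)-\Delta/4$, which is (b). ∎

**Proof of Proposition 9.** Consider one call with sampled centers $\hat z_t\in K_t$, where $\hat z_0=z_0$ is the uniform vector. Let $z_t=z(K_t,C_{t-1})$ be the exact centers for the sets and matrices generated in this call. Lemmas 6 and 7 hold for every realization of these sequences.

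Put $\iota_t=\|M(\hat z_t-z_t)\|_2$, with $\iota_t=0$ once the call has stopped. Since $b_t=M^\top v_t$ with $\|v_t\|_2\le1$,

$$\langle b_t,\hat z_t-\hat z_{t-1}\rangle\le\sqrt{60\ln m}\,\|z_t-z_{t-1}\|_{C_t}+\iota_t+\iota_{t-1}.$$

Given the past, $\hat z_t$ is the mean of $N^2$ independent samples with expectation $z_t$. As $\|Mx\|_2\le1$ on $\Sigma_m$, this gives $\mathbb E\iota_t\le1/N$. By Markov's inequality, $2\sum_t\iota_t\le4$ with probability at least $1/2$.

On this event, either some $K_t$ is empty, or the bound in (11) gives $\sum_t\langle b_t,\hat z_t-\hat z_{t-1}\rangle\le V_N$. In the second case, the rest of the proof of Lemma 8 gives (b). The method can observe both outcomes, and an empty set implies (a) whatever the samples were. Each call is therefore run at most twice in expectation, and the accepted run satisfies the conclusion of Lemma 8. ∎
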